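# Nearly Tight Bounds for Distributed Acceleration with Unknown Averaging Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed accelerated gradient methods usually rely on weights that give every agent the same influence. We determine what is lost when the weights are only nearly equal. The agents hold nonnegative convex losses whose sum is $L$-smooth and vanishes at a point of norm at most $R$. In each round, a method chooses a point and learns a weighted sum of the local values and gradients there. The weights are unknown, vary with time, and lie in $[1-\sigma,1+\sigma]$, where $\sigma\le1/2$. Let $K=LR^2/\varepsilon$. When the dimension and the number of agents are unrestricted, the best deterministic method needs

$$\max\left\{K^{1/2},\ \sigma K^{3/4},\ \sigma^{5/2}K^{7/8},\ \sigma^{17/4}K^{15/16},\ \dots\right\}$$

rounds to reach error $\varepsilon$, up to a factor that is at most polylogarithmic in $K$. Thus any fixed $\sigma>0$ leaves only a polylogarithmic gain over the unaccelerated rate. For a nonincreasing imbalance $\sigma_k$, a worst-case $O(LR^2/k^2)$ guarantee is possible if and only if $\sigma_k=O(k^{-1/2})$.

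## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x)=\sum_{i=1}^m f_i(x),\tag{1}$$

where the convex loss $f_i$ is known only to agent $i$. In the distributed accelerated gradient (DAG) method of Sharma, Narayanan and Balamurugan [14], each agent takes a gradient step, averages with a weight matrix $W(k)$, and extrapolates. They obtain convergent iterates and the $o(1/k^2)$ rate of [1] when $W(k)$ is doubly stochastic and tends geometrically to $\mathbf 1\mathbf 1^\top/m$. They close by calling both conditions restrictive. We ask how much of these conditions acceleration really needs.

The question already arises on a complete graph. Let $W_{ij}(k)=w_j(k)/m$, with $\sum_jw_j(k)=m$ and $|w_j(k)-1|\le\sigma_k$. This matrix is row stochastic and within $\sigma_k$ of $\mathbf 1\mathbf 1^\top/m$ in spectral norm. All agents then hold the same iterate, but they follow the gradient of $\sum_jw_j(k)f_j$ in place of that of $F$. Such weights occur, for example, in aggregation over fading channels [13]. If the losses have a common minimizer, the weights do not move the solution, and the rate $O(1/k)$ survives. What is at stake is acceleration itself.

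**Contributions:** We work under Assumptions 1–4 below: the sum is $L$-smooth, the losses have a common zero, and only weighted sums of values and gradients are observed.

- We prove upper and lower bounds on the number of rounds for every imbalance $\sigma\le1/2$, uniformly in $m$ and $n$ (Theorem 3). They agree up to a constant when $\sigma$ is polynomially small in $K$, and up to a polylogarithmic factor in general. The complexity passes through infinitely many regimes, with exponents $1/2,3/4,7/8,\dots$.
- For fixed $\sigma$, the complexity is $K/(\log K)^{2\log_2(1/\sigma)+O(1)}$. No deterministic method guarantees $O(LR^2/k^{1+c})$ for any $c>0$, however small $\sigma$ is.
- The exact condition for an $O(LR^2/k^2)$ guarantee under nonincreasing imbalance is $\sigma_k=O(k^{-1/2})$. Under it, one method also has the rate $o(1/k^2)$ and convergent iterates (Theorem 4).

**Paper organization:** Section 2 describes the model and earlier work. Section 3 presents the algorithm. Section 4 states the main results and proves the upper bounds. Section 5 constructs the instances behind the lower bounds.

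**Notations:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e_j$ for the coordinate vectors. For $w\in\mathbb R^m$, we put $F_w=\sum_iw_if_i$.

## 2. Model and Assumptions

Communication takes place in synchronous rounds $k=1,2,\dots$. We assume the following.

1. Each $f_i$ is convex, differentiable and nonnegative, and $\nabla F$ is $L$-Lipschitz.
2. There is a point $x^\star$ with $F(x^\star)=0$ and $\|x^\star\|\le R$.
3. In round $k$, the method *queries* a point $y_k$ and receives $F_{w(k)}(y_k)$ and $\nabla F_{w(k)}(y_k)$. Its memory and computation are unrestricted.
4. The weights satisfy $|w_i(k)-1|\le\sigma_k\le1/2$. They are not revealed and may depend on the queries made so far. The method knows $L$, $R$ and $(\sigma_k)$.

For $\sigma_k\equiv\sigma$, let $N(\varepsilon,\sigma)$ be the least number of rounds in which a deterministic method can output $x$ with $F(x)\le\varepsilon$, for all $m$, $n$, losses and weights. Requiring $\sum_iw_i(k)=m$ changes nothing, since each agent can be paired with a new agent that has loss $0$ and weight $2-w_i(k)$.

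Assumption 2 is the interpolation condition of machine learning. Without it, a fixed reweighting moves the minimizer undetectably. With exact weights, the complexity is $\Theta(\sqrt K)$ [11, 12].

Acceleration has been studied under absolute gradient errors [10] and under errors relative to $\|\nabla F\|$ [5]. Reweighting differs from both: its error vanishes at the solution, yet it can be far larger than $\|\nabla F\|$. The closest deterministic theory is that of Devolder, Glineur and Nesterov [4]. Our oracle is inexact in their sense with $\delta=O(\sigma F(y))$, and their accumulated error $k\delta$ certifies acceleration only for $\sigma=O(1/k)$. The closest stochastic result is the optimal rate $LR^2/k^2+LR^2/(bk)$ for unbiased minibatches of size $b$ under interpolation [16]. Our weights are adversarial, so their errors need not average out. Protocols in which agents keep and exchange auxiliary variables, such as [8, 9], lie outside Assumption 3.

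## 3. Recursive Accelerated Level (RAL) algorithm

Dividing the losses by $L$, we take $L=1$ in the algorithm and its analysis. A query at $y$, answered with imbalance at most $\sigma$, gives the *cut*

$$\ell(u)=\frac{F_w(y)+\langle\nabla F_w(y),u-y\rangle}{1+\sigma}.\tag{2}$$

Throughout, $M$ denotes the maximum of all cuts obtained so far, including those from recursive calls. It is a convex lower bound on $F$.

Algorithm 1 follows the level methods of Lemaréchal, Nemirovskii and Nesterov [7] and their acceleration by Lan [6]. The new ingredient is line 8. Before moving toward a point $u$, the algorithm makes sure that $F$ is moderate a short way along the segment from $y$ to $u$. This certifies that the weights have not hidden a large slope in that direction. Finding such a point is a smaller problem of the same kind.

```
Algorithm 1: RAL(Q, U)
Input: nonempty compact convex set Q of diameter D, level U > 0,
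       imbalance bound σ < 1/400, and λ = 400σ.
 1  Query any x₀ ∈ Q and set x = x₀. If M > U on Q, return EMPTY.
 2  for t = 1, √2, 2, 2√2, ..., as long as t < D/√U do      (one phase)
 3      V = 8D²/t²,  θ = 1/t,  ρ² = Vt/4.
 4      repeat
 5          Z = {u ∈ Q : M(u) ≤ U}. If Z = ∅, return EMPTY.
 6          z = projection of x₀ onto Z. Query y = (1−θ)x + θz.
 7          S = {u ∈ Q : M(u) ≤ U, ‖u − z‖ ≤ ρ}.
 8          If S ≠ ∅, call RAL(y + λ(S − y), 3V).
            If it returns a point y + λ(u − y), set x = (1−θ)x + θu.
 9      until x has been updated ⌈2t⌉ times in this phase
10  end
11  return x
```

## 4. Convergence analysis

We begin with the properties of a single cut. Part (c) is where the structure of reweighting enters.

**Lemma 1** *Under Assumptions 1, 3 and 4, the cut (2) satisfies:*

*(a) $\ell\le F$ and $F(y)\le\frac{1+\sigma}{1-\sigma}\ell(y)$.*

*(b) $\|\nabla\ell\|^2\le2\ell(y)$.*

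*(c) For every $u$ and every $\lambda\in(0,1]$,*

$$F(y)+\langle\nabla F(y),u-y\rangle\le\ell(u)+\frac{2\sigma}{\lambda}F\big(y+\lambda(u-y)\big).\tag{3}$$

**Proof.** Put $\Phi=F_w/(1+\sigma)$ and $G=F-\Phi$. Both are nonnegative combinations of the $f_i$. Moreover, $\Phi\ge\frac{1-\sigma}{1+\sigma}F$ and $G\le2\sigma F$. Since $\ell$ is the tangent of $\Phi$ at $y$, part (a) follows.

Since $G$ is convex, $\Phi$ exceeds its tangent by no more than $F$ exceeds its own. Hence $0\le\Phi(u)\le\ell(u)+\frac12\|u-y\|^2$. Taking $u=y-\nabla\ell$ gives (b).

Finally, let $p=y+\lambda(u-y)$. Convexity and $G(y)\ge0$ give

$$G(y)+\langle\nabla G(y),u-y\rangle\le G(y)+\frac{G(p)-G(y)}{\lambda}\le\frac{G(p)}{\lambda}.$$

Adding $\ell(u)$ proves (c). ∎

**Lemma 2** *Under Assumptions 1, 3 and 4, with imbalance at most $\sigma<1/400$, the call $\mathrm{RAL}(Q,U)$ either returns $x\in Q$ with $F(x)\le8U$, or returns EMPTY with $M>U$ on $Q$. It uses at most $T(D/\sqrt U)$ rounds, where*

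$$T(\kappa)=1\quad(\kappa\le1),\qquad T(\kappa)=37\kappa\,T(\lambda\sqrt\kappa)\quad(\kappa>1).\tag{4}$$

**Proof.** Let $\kappa=D/\sqrt U$. A recursive call has diameter at most $2\lambda\rho=\lambda\sqrt{Vt}$ and level $3V$, so its ratio is at most $\lambda\sqrt\kappa$. Since $\lambda<1$, iterating $\kappa\mapsto\lambda\sqrt\kappa$ reaches $[0,1]$ in finitely many steps. We use induction on their number. The claim about EMPTY is immediate from lines 1 and 5.

*Initialization.* Let $a=\ell(x_0)$ for the cut of line 1. If the algorithm continues, then $\ell(u)\le U$ for some $u\in Q$. By Lemma 1(b), $a\le U+D\sqrt{2a}$, so $a\le2U+2D^2$. Lemma 1(a) then gives $F(x_0)\le8\max\{U,D^2\}$. This settles the case $\kappa\le1$.

Otherwise, the first phase starts with $F(x)\le V$. We show that each phase preserves this bound and, if completed, ends with $F(x)\le V/2$. The value $V$ halves between phases, and the last phase has $V/2\le8U$, so this proves correctness.

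*Steps that update $x$.* Let $\ell$ be the cut at $y$ and $x^+=(1-\theta)x+\theta u$. We have $\ell(u)\le U<V/8$, and by induction $F(y+\lambda(u-y))\le24V$. So the right side of (3) is at most $V/4$. Also $x^+-y=\theta(u-z)$. Smoothness and convexity yield

$$F(x^+)\le F(y)+\langle\nabla F(y),x^+-y\rangle+\frac{\theta^2\rho^2}{2}\le(1-\theta)F(x)+\frac{3\theta V}{8}.$$

Thus $F(x)\le V$ is preserved. After $\lceil2t\rceil$ updates, $F(x)\le\frac38V+\frac58e^{-2}V<V/2$.

*Steps that do not update $x$.* We claim that after such a step, $M>U$ at every point of $Q$ within distance $\rho$ of $z$. This is clear if $S=\emptyset$.

Otherwise, take any $u\in S$ and write $y=(1-\theta)x+\theta u+\theta(z-u)$. For $a=\ell(y)$ we obtain

$$a\le V+\theta\rho\sqrt{2a}\le V+\sqrt{Va/2}.$$

Hence $a\le2V$ and $M(y)\le F(y)\le3V$. The recursive call returned EMPTY, so $M(y+\lambda(u-y))>3V$. Convexity of $M$ forces $M(u)>3V>U$, which proves the claim.

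The sets $Z$ are nested, so the next projection $z'$, if there is one, satisfies

$$\|z'-x_0\|^2\ge\|z-x_0\|^2+\|z'-z\|^2\ge\|z-x_0\|^2+\rho^2.$$

The distance $\|z-x_0\|$ never decreases and is at most $D$. A phase therefore has at most $1+D^2/\rho^2=1+t/2$ such steps.

*Counting.* A phase has at most $5t$ steps, so all phases together have at most $18\kappa$. The number of rounds is at most $1+18\kappa\big(1+T(\lambda\sqrt\kappa)\big)\le T(\kappa)$. ∎

The recursion (4) suggests the following quantities. For $K=LR^2/\varepsilon$, define

$$\nu_0=\sqrt K,\qquad\nu_{l+1}=\sigma\sqrt{\nu_l},\qquad\text{so that}\qquad\nu_l=\sigma^2(K/\sigma^4)^{2^{-l-1}}.$$

This sequence decreases. Let $J$ be the number of its terms that exceed $1$, and let $P$ be their product:

$$J=\left\lceil\log_2\left(1+\frac{\log K}{4\log(1/\sigma)}\right)\right\rceil,\qquad P=\prod_{l<J}\nu_l=\max_{j\ge1}\ \sigma^{2j}\left(\frac K{\sigma^4}\right)^{1-2^{-j}}.\tag{5}$$

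This is the maximum displayed in the abstract. Since $P=\sigma^{2J}K/\nu_J^2$ and $\sigma<\nu_J\le1$, we have

$$\sigma^{2J}K\le P\le\sigma^{2J-2}K.\tag{6}$$

We can now state the main result.

**Theorem 3** *Suppose that Assumptions 1–4 hold with $\sigma_k\equiv\sigma\in(0,1/2]$, and let $K\ge4$. There is an absolute constant $C$ such that*

$$C^{-J}P\le N(\varepsilon,\sigma)\le C^JP.\tag{7}$$

*The lower bound also holds for randomized methods with expected error at most $\varepsilon$, provided their queries and output lie in a ball whose radius does not depend on $n$. In particular:*

1. *If $\sigma\le K^{-1/4}$, then $N(\varepsilon,\sigma)=\Theta(\sqrt K)$.*
2. *If $\sigma\le K^{-a}$ for some $a>0$, then $N(\varepsilon,\sigma)=\Theta(P)$, with constants depending only on $a$.*
3. *For fixed $\sigma$ and all sufficiently large $K$, $N(\varepsilon,\sigma)=K/(\log K)^{2\log_2(1/\sigma)+O(1)}$, where the $O(1)$ term is bounded by an absolute constant.*

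**Proof.** Items 1–3 follow from (5)–(7). The lower bound is proved in Section 5. For the upper bound there are two cases.

Suppose first that $\sigma\le400^{-2}$. Call RAL on the ball of radius $R$ about the origin, with $U=\varepsilon/8$. Since $M(x^\star)\le0$, it returns a point with error at most $\varepsilon$. The successive ratios in (4) are $\kappa_0=\sqrt{32K}$ and $\kappa_{l+1}=400\sigma\sqrt{\kappa_l}$. By induction, $\kappa_l\le400^2\nu_l$. In particular $\kappa_{J+1}\le400^2\sigma\le1$, and therefore $T(\kappa_0)\le(37\cdot400^2)^{J+1}P$.

Suppose next that $\sigma>400^{-2}$. By (6), it suffices to use $O(K)$ rounds. Start at the origin. At each query point $y$, stop if $\ell(y)\le\varepsilon/3$, in which case $F(y)\le\varepsilon$. Otherwise, move to the projection of $y$ onto $\{\ell\le0\}$. The squared distance to $x^\star$ falls by at least $\ell(y)^2/\|\nabla\ell\|^2\ge\varepsilon/6$. Hence $6K+1$ rounds suffice. ∎

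We next return to weights that converge to the uniform ones, as in [14].

**Theorem 4** *Suppose that Assumptions 1–4 hold with a nonincreasing sequence $(\sigma_k)$. Let $x_k$ denote the output of a deterministic method after $k$ rounds.*

1. *A guarantee $F(x_k)\le C_0LR^2/k^2$ for all $k$, with $C_0$ independent of $m$, $n$ and the losses, is achievable if and only if $\sigma_k=O(k^{-1/2})$.*
2. *In that case, a single method that does not use $R$ achieves this guarantee, has $F(x_k)=o(1/k^2)$, and has $x_k$ converging to the minimizer of least norm.*
3. *If $\sigma_k=k^{-p}/2$ with $p>0$, the smallest error that can be guaranteed after $N$ rounds is $\Theta(LR^2N^{-\gamma(p)})$, with constants depending only on $p$, where*

$$\gamma(p)=\min_{j\ge1}\left(\frac{1+2jp}{1-2^{-j}}-4p\right).$$

**Proof.** *Sufficiency and item 2.* Let $\sigma_k\le c/\sqrt k$, and take $R$ to be the least norm of a minimizer. Query the origin and let $U_0$ be the value of its cut there. If $U_0=0$, the origin is optimal. Otherwise, put $U_s=2^{-s}U_0$ and $p_0=0$. Note that $F(p_0)\le8U_0$ and $U_0\le R^2/2$.

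Stage $s\ge1$ starts with $r=\sqrt{U_s}$ and repeats the following. Let $z$ be the point of least norm in $\{M\le0\}$, and call RAL with level $U_s$ on the ball of radius $r$ about $z$. If the call returns EMPTY, double $r$. If it returns a point, name that point $p_s$, put $r_s=r$, and end the stage. During stage $s$ the output is $p_{s-1}$.

Before a call of ratio $\kappa=2r/\sqrt{U_s}\ge2$, wait $\lceil400^2c^2\kappa\rceil$ rounds. We may then run it with $\sigma=1/(400\sqrt\kappa)$, and by (4) it takes at most $37\kappa$ rounds. Stage $s$ therefore takes $O(r_s/\sqrt{U_s})$ rounds.

The sets $\{M\le0\}$ are nested and contain every minimizer. Hence $\|z\|\le R$, and any later center $z'$ satisfies $\|z'-z\|^2\le\|z'\|^2-\|z\|^2$. So the centers converge. A call that returns EMPTY increases $\|z\|^2$ by at least $r^2$. Thus every stage ends, and

$$\sum_{s\ge1}r_s^2\le4R^2+\sum_{s\ge1}U_s\le5R^2.$$

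If round $k$ lies in stage $s$, then $F(x_k)\le16U_s$ and $k=O\big(\sum_{j\le s}r_j/\sqrt{U_j}\big)$. Consequently,

$$k^2F(x_k)=O\Big(\Big(\sum_{j\le s}2^{-(s-j)/2}r_j\Big)^2\Big).$$

This is $O(R^2)$ and tends to zero. Since $r_s\to0$, the points $p_s$ have the same limit as the centers. That limit is a minimizer of norm at most $R$.

*Necessity.* Suppose that $\sigma_N\sqrt N$ is unbounded, and fix an integer $b\ge1$. The imbalance $\sigma_N$ is allowed in each of the first $N$ rounds. Proposition 5 below, with $H=2$, $b_1=b$ and $b_0=\lceil(N+1)/b\rceil$, applies for infinitely many $N$. It forces $C_0\ge b^2/320$, and $b$ is arbitrary.

*Item 3.* For the lower bound, apply (7) with $\sigma=\sigma_N$. For the upper bound, wait $\lfloor N/2\rfloor$ rounds and apply (7) to the remaining ones. In both cases $\sigma=\Theta(N^{-p})$. For $K=\Theta(N^{\gamma(p)})$ and large $N$, the number $J$ is bounded in terms of $p$, and (5) gives $P=\Theta(N)$. Multiplying $K$ by $a\ge1$ multiplies $P$ by at least $\sqrt a$, so the factors $C^{\pm J}$ change the attainable error only by constants. ∎

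The first pieces of the exponent are $\gamma(p)=2$ for $p\ge\frac12$, $\gamma(p)=\frac{4+4p}3$ for $\frac18\le p\le\frac12$, and $\gamma(p)=\frac{8+20p}7$ for $\frac1{22}\le p\le\frac18$. As $p\to0$, it tends to $1$.

## 5. Worst-Case Instances

Classical lower bounds use a chain of coordinates that are revealed one per round [11, 3]. We attach to each coordinate a shorter chain, and repeat this recursively. A small change of weights can move the gradient from a coordinate into the chain attached to it. The method must then traverse that whole chain before it finds the coordinate.

**Proposition 5** *Let $0<\sigma\le1/2$, and let $b_0,\dots,b_{H-1}$ be positive integers such that, whenever these terms are defined,*

$$b_1\le\frac{\sigma\sqrt{b_0}}{16H},\qquad b_{l+1}\le\frac{\sigma\sqrt{b_l}}8\quad(l\ge1).\tag{8}$$

*Every deterministic method that uses fewer than $b_0b_1\cdots b_{H-1}$ rounds has error at least $LR^2/(80H^2b_0^2)$ on some instance satisfying Assumptions 1–4. The same bound holds in expectation for the randomized methods of Theorem 3.*

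**Proof.**

*Step 1: the tree.* Take a rooted tree of depth $H$ in which each node of depth $l<H$ has $b_l$ ordered children. Let $\mathcal T_l$ be the set of nodes of depth $l$, and put $c_l=b_l^{-1/2}$.

Each node other than the root carries one coordinate, giving $d\ge b_0\cdots b_{H-1}$ coordinates in all. Number these nodes $1,\dots,d$ in post-order: subtrees are listed from left to right, and each node comes directly after its descendants. Node $d$ is the last child of the root.

For a node $B\in\mathcal T_l$ with children $B_1,\dots,B_{b_l}$, define affine functions $v_{B,j}$, which we call *links*. If $B$ is the root,

$$v_{B,1}=2/c_0-x_{B_1},\qquad v_{B,j}=x_{B_{j-1}}-x_{B_j}\quad(2\le j\le b_0).$$

Otherwise,

$$v_{B,j}=x_{B_j}-x_{B_{j+1}}\quad(1\le j<b_l),\qquad v_{B,b_l}=x_{B_{b_l}}-c_lx_B.$$

The $d$ links vanish simultaneously at exactly one point $x^\star$, so their gradients form a basis of $\mathbb R^d$. Since $b_lc_l^2=1$, every depth contributes equally to $\|x^\star\|^2$. This gives $\|x^\star\|^2=4Hb_0^2$.

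*Step 2: the losses.* Let $h_c$ be the convex function with $h_c(0)=0$ and $h_c'(a)=\min\{\max\{a,0\},c\}$. Put

$$\psi=\sum_{j=1}^{b_0}h_{c_0}(v_{\mathrm{root},j}).$$

If $x_d=0$, the root links have mean $2c_0$, and Jensen's inequality gives

$$\psi(x)\ge b_0h_{c_0}(2c_0)=3/2.\tag{9}$$

Two agents have the losses $\psi$ and $h_1(\psi)$. For each $0\le l<H$, each $1\le j\le b_l$ and each sign vector $\xi\in\{\pm1\}^{\mathcal T_l}$, one more agent has the loss

$$f_{l,j,\xi}=2^{-|\mathcal T_l|}\,h_{c_l}\Big(c_l\psi+\sum_{B\in\mathcal T_l}\xi_Bv_{B,j}\Big).$$

All these losses are convex, differentiable and nonnegative, and they vanish at $x^\star$. By (9), $F(x)\ge5/2$ whenever $x_d=0$. We write $\mathbb E$ for the average over $\xi$.

To bound the smoothness constant, differentiate along a line with unit direction. Second derivatives exist almost everywhere. The gradient of $\psi$ has at most $b_0$ nonzero entries, each of size at most $c_0$, so $|\psi'|\le1$. Also $\psi''\le4$. Each coordinate occurs in at most three links, so $\sum_{B,j}(v_{B,j}')^2\le6$. Using $\mathbb E\xi=0$, $\mathbb E\xi\xi^\top=I$ and $b_lc_l^2=1$, we obtain

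$$F''\le(H+2)\psi''+(H+1)(\psi')^2+\sum_{B,j}(v_{B,j}')^2\le20H.$$

Thus we may take $LR^2=80H^2b_0^2$. By rescaling, it suffices to force an error of at least $1$.

*Step 3: the weights reveal one coordinate per round.* Let $k\le d$ and $y\in\operatorname{span}(e_1,\dots,e_{k-1})$. We claim that there are weights with

$$|w_i-1|\le\sigma/2\ \text{ for all }i,\qquad\nabla F_w(y)\in\operatorname{span}(e_1,\dots,e_k).\tag{10}$$

Write $\nabla F(y)=\sum q_{B,j}\nabla v_{B,j}$. The agents $(l,j,\xi)$ contribute $\mathbb E[\xi_Bh_{c_l}']$ directly to $q_{B,j}$. The total coefficient of $\nabla\psi$ is at most $H+2$. Hence $|q_{B,j}|\le4Hc_0$ at the root, and $|q_{B,j}|\le c_l$ at depth $l\ge1$. Moreover, $q_{B,j}=0$ whenever $v_{B,j}(y)=0$. Indeed, $h_{c_0}'(0)=0$, and the argument of $h_{c_l}$ then does not depend on $\xi_B$.

Suppose that $v_{B,j}(y)=0$, and give the agents $(l,j,\xi)$ the weights $1+\beta\xi_B$. By the same independence, this adds exactly $\beta\,\mathbb E[h_{c_l}']\,\nabla v_{B,j}$ to the gradient. By (9), the argument of $h_{c_l}$ is at least $c_l$ for at least one of $\xi$ and $-\xi$, so $\mathbb E[h_{c_l}']\ge c_l/2$. With $|\beta|\le\sigma/2$, we can therefore add

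$$a\nabla v_{B,j}\qquad\text{for any }|a|\le\sigma c_l/4.\tag{11}$$

Different pairs $(l,j)$ use different agents, so these changes can be combined.

Let $A^1,\dots,A^r$ be the path from depth $1$ down to node $k=A^r$. A link that is nonzero at $y$ is either the first root link or involves a node numbered below $k$. If such a link also involves a node $A\ge k$, there are three cases.

- $A$ is the first child of the root. Its subtree is the interval $[1,A]$, which contains $k$.
- $A$ is the next sibling of a node numbered below $k$. Its subtree starts directly after that sibling, so it contains $k$.
- $A$ is the parent of a last child numbered below $k$. Then $A=k$.

So the only unwanted entries of $\nabla F(y)$ are at $A^1,\dots,A^{r-1}$, and each comes from at most one link. Their sizes are at most $4Hc_0$ at $A^1$, and at most $c_{l-1}$ at $A^l$ for $l\ge2$.

We remove them from the top down. Let $g$ be the current entry at $B=A^l$, where $l<r$, and write $A^{l+1}=B_i$. The links $v_{B,j}$ with $j\ge i$ vanish at $y$, and

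$$\sum_{j\ge i}\nabla v_{B,j}=e_{B_i}-c_le_B.$$

Adding $g/c_l$ times each of these gradients cancels the entry at $B$ and changes only the entry at $B_i$. By (11), this is allowed if $|g|b_l\le\sigma/4$. For $l=1$, that follows from $|g|\le4Hc_0$ and (8). If $l+1<r$, the next entry to remove has size at most $c_l+\sigma c_l/4\le2c_l$, so (8) applies again. This proves (10).

*Step 4: deterministic methods.* We use the resisting rotation of [11]. Work in $\mathbb R^{2d}$ with the losses $f_i(O^\top x)$, where the orthonormal columns $o_1,\dots,o_d$ of $O$ are chosen as the method runs. When it queries $y_k$, choose $o_k$ orthogonal to $y_1,\dots,y_k$ and to the earlier columns.

Then $O^\top y_k\in\operatorname{span}(e_1,\dots,e_{k-1})$, whatever the later choices are. With the weights (10), the answer depends only on $o_1,\dots,o_k$, so the construction is consistent. Treat the output as one more query. After fewer than $d$ rounds it is orthogonal to $o_d$, so its error is at least $5/2$.

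*Step 5: randomized methods.* Let $\mathcal A(y)$ be the matrix whose columns are $(f_i(y),\nabla f_i(y))\in\mathbb R^{d+1}$. We first show that it has rank $d+1$ when the last coordinate of $y$ is zero.

By (9), the columns of $\psi$ and $h_1(\psi)$ differ by $(1/2,0)$. So the range contains $(1,0)$ and $(0,\nabla\psi)$. Modulo these vectors, agent $(l,j,\xi)$ gives a multiple of $\sum_B\xi_B\nabla v_{B,j}$. The multiple is positive for at least one of $\xi$ and $-\xi$, and these sums span $\mathbb R^d$. This proves the rank claim.

Let $\hat y$ range over the points of a fixed ball whose last coordinate is zero. By compactness, there is $\eta>0$ with the following property. If $\|y-\hat y\|\le\eta$ and $\|w-\mathbf 1\|_\infty\le\sigma/2$, then $F(y)\ge2$, and the weights

$$w'=w+\mathcal A(y)^{+}\big(\mathcal A(\hat y)-\mathcal A(y)\big)w$$

satisfy $\|w'-\mathbf 1\|_\infty\le\sigma$ and $\mathcal A(y)w'=\mathcal A(\hat y)w$. Here $\mathcal A^+$ is the pseudoinverse. In other words, the answer (10) at $\hat y$ is also an admissible answer at $y$.

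Now choose the $n\times d$ matrix $O$ uniformly among those with orthonormal columns, as in [15]. Let $\hat y_k$ be $O^\top y_k$ with its coordinates $k,\dots,d$ set to zero, and give the answer (10) at $\hat y_k$. Then $y_k$ depends only on the random seed and on $o_1,\dots,o_{k-1}$. If $\Lambda$ bounds the norms of the queries and output, the mean of $\|O^\top y_k-\hat y_k\|^2$ is at most $d\Lambda^2/(n-d)$.

For large $n$, with probability at least $1/2$, all these distances are at most $\eta$, including that of the output. On this event every answer is admissible and the error is at least $2$. An adversary that gives these answers for as long as they are admissible therefore forces expected error at least $1$ for some fixed $O$. ∎

**Proof of the lower bound in Theorem 3.** Put

$$b_0=\Big\lfloor\frac{\sqrt K}{16J}\Big\rfloor,\qquad b_1=\Big\lfloor\frac{\sigma\sqrt{b_0}}{16J}\Big\rfloor,\qquad b_{l+1}=\Big\lfloor\frac{\sigma\sqrt{b_l}}8\Big\rfloor\quad(l\ge1).$$

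Let $H$ be the number of positive terms. Since $b_l<\nu_l$, we have $H\le J$. Thus (8) holds and $80H^2b_0^2<K$.

If $H\ge1$, Proposition 5 shows that at least $\prod_l\max\{1,b_l\}$ rounds are needed. If $H=0$, this product is $1$. One round is then needed to distinguish the losses $\frac L2(x\pm R)^2$ on $\mathbb R$, because $K\ge4$.

Finally, induction with $\max\{1,\lfloor a\rfloor\}\ge a/2$ gives

$$\max\{1,b_l\}\ge\frac{\nu_l}{256}\,(32J)^{-3\cdot2^{-l}}.$$

The product over $l<J$ is at least $256^{-J}(32J)^{-6}P\ge C^{-J}P$. ∎

The construction uses exponentially many agents, but $O(d^3)$ suffice against a given deterministic method. Replace the factors $2^{-|\mathcal T_l|}$ by nonnegative unknowns. Require that they preserve the answers given in Step 4 and, for each $(l,j)$, the moments of $\xi$ of order at most two. Step 2 uses only those moments. These are $O(d^3)$ linear equations, so Carathéodory's theorem gives a solution with $O(d^3)$ nonzero entries.

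## 6. Conclusion

For convex losses with a smooth sum and a common zero, we have determined how unknown averaging weights affect gradient methods, up to a factor that is at most polylogarithmic. A uniform accelerated guarantee requires the weights to converge, and the exact requirement is the rate $k^{-1/2}$. The method that attains it is efficient in rounds, but it stores all cuts and solves convex subproblems.

The lower bound uses the smoothness constant of the sum and lets the dimension and the number of agents grow. For a fixed number of agents, or when every $f_i$ is $(L/m)$-smooth, our upper bound holds but we do not know whether it is sharp. Richer messages from the agents, and the factor $C^J$ left open in (7), are further questions.
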